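# The Limits of Learning Lottery Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a menu of priced lotteries for a unit-demand buyer whose values for $m$ items lie in $[1,H]$ and may be arbitrarily correlated. Polynomially many samples identify a nearly optimal menu with $C$ entries, but finding one is NP-hard. Dughmi, Han and Nisan (2014) asked whether a polynomial-time algorithm can compete with this menu if it may use $\mathrm{poly}(C,m,H)$ entries. We answer this question negatively, assuming subexponential hardness of either learning parity with noise or learning with errors. The best approximation ratio attainable in polynomial time is $(1+o(1))\ln H$, which a single posted price already achieves. If some items may be worthless, the threshold is exactly $1+\ln H$. The lower bound also holds for learners that output arbitrary truthful mechanisms. We then consider monotone valuations, for which positive results were known. We show unconditionally that the sample complexity of earning a $1-\epsilon$ fraction of the optimal revenue is $m^{\Theta(\log H/\epsilon^2)}$.

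## 1 Introduction

Sellers increasingly design their offers from data about past customers. With several goods on sale, the best offer may involve lotteries. For example, a travel site may sell a room in an unnamed hotel at a discount while keeping named hotels at full price. A common approach is to fit a menu of such lotteries to a sample of valuations, often by gradient descent over a large number of entries [14].

**Model.** A seller has $m$ items and faces a buyer who wants at most one. The buyer's valuation $v\in[1,H]^m$ is drawn from an unknown distribution $D$. The seller sees independent samples from $D$ and posts a menu of lotteries with prices. A new buyer then selects the entry that maximizes her expected value minus its price.

A learning algorithm faces two obstacles, both identified by Dughmi, Han and Nisan [13]. *(1)* Competing with the optimal mechanism may take exponentially many samples. *(2)* Competing with the best $C$-entry menu takes only polynomially many samples, but the best such menu for a given sample is NP-hard to find.

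Those authors proposed two ways forward. The first is to relax the size of the output. Any menu with $\mathrm{poly}(C,m,H)$ entries still generalizes, so it suffices to find such a menu that approximates the best $C$-entry menu on the sample. Whether this *bi-criteria problem* can be solved in polynomial time is their first open problem. The second is to assume *monotone* valuations, $v_1\le\dots\le v_m$, as when item $j$ consists of $j$ units of one good. For these they proved an upper bound of $m^{O((\log^3H+\log^2(1/\epsilon))/\epsilon^2)}$ samples.

### 1.1 Summary of our contributions

We determine how far each approach can go. Table 1 compares our results with prior work.

**1. The bi-criteria problem (§3).** Posting one common price for all items gives a $(1+\ln H)$-approximation. Under a cryptographic assumption, we show that no polynomial-time algorithm achieves a ratio below $\ln H-\ln\ln H$, whatever polynomial bounds the size of its menu. When items may be worthless, no such algorithm improves on $1+\ln H$ at all.

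*Key insights.* We encrypt the buyer's willingness to pay in the set of items that she likes. A seller who holds the key could charge almost her full value. However, a menu can only compare linear functions of the valuation, so it cannot decrypt directly. We therefore let the buyer act as the prover in a Merlin–Arthur protocol. Each entry is a claimed proof of what the ciphertext decrypts to, and its lottery is the verifier's random check. The true proof always delivers an item she likes, and a false proof rarely does. She thus selects the true proof, even at a high price.

**2. Monotone valuations (§4).** We show that both the sample complexity and the menu size needed for a $1-\epsilon$ fraction of the optimal revenue are $m^{\Theta(\log H/\epsilon^2)}$.

*Key insights.* For the upper bound, we round each lottery to $k$ equally likely outcomes and charge the error to the buyer's top value. For the lower bound, we construct $m^{\Omega(k)}$ staircase valuations, each of which prefers its own lottery by a margin of order $1/k$. This margin lets an informed seller gain order $\sqrt{\log H/k}$ in revenue. The quadratic loss in the usual rounding arguments is therefore unavoidable.

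| Problem | Dughmi, Han and Nisan [13] | This work |
|---|---|---|
| Ratio against $C$-entry menus, upper bound | $O(\log H)$ | – |
| Hardness, output has $C$ entries | a constant below $e/(e-1)$, if P $\ne$ NP | $\ln H-\ln\ln H$ (**A**) |
| Hardness, output has polynomial size | open | $\ln H-\ln\ln H$ (**A**) |
| Monotone valuations, samples sufficient | $m^{O((\log^3H+\log^2(1/\epsilon))/\epsilon^2)}$ | $m^{O(\log H/\epsilon^2)}$ |
| Monotone valuations, samples necessary | $\Omega(H)$ | $m^{\Omega(\log H/\epsilon^2)}$ |

*Table 1: Results marked **A** rely on Assumption 1 and are stated for $H\ge e$.*

### 1.2 Related work

**Learning menus.** The closest work is [13]. Its exponential sample lower bound attaches random scales to random sets of items, and its benchmark menu is exponentially large. We keep the idea of a hidden scale, but in §3 the benchmark must be a small menu. Balcan, Sandholm and Vitercik [6] prove generalization bounds for menus of bounded length. Balcan and Beyhaghi [5] learn such menus by searching an exponentially large discretization. For independent item values, polynomially many samples suffice [15]. Inapproximability results for item pricing, such as [8], require the output to be an item pricing and so do not cover the bi-criteria problem.

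**Hardness of learning.** Using decryption as a hard concept goes back to Kearns and Valiant [16]. Comparing structured labels with random ones is the framework of [12]. The protocol we embed is the inner-product protocol of Aaronson and Wigderson [1], which Abboud, Rubinstein and Williams [2] used for hardness of approximation. Provers motivated by payments appear in [4].

**Ordered items.** Chawla, Rezvan, Teng and Tzamos [11] study item pricing and buy-many mechanisms for monotone valuations. Saxena, Schvartzman and Weinberg [19] study menu size in the FedEx problem, where each valuation has a single step. We consider all monotone valuations and all lottery menus.

## 2 Problem setting, assumptions, and challenges

We consider two classes of valuations, indexed by a floor $b\in\{0,1\}$:
$$\mathcal V_b=\{v\in[b,H]^m:\ \|v\|_\infty\ge1\}.$$
The model of [13] is $\mathcal V_1=[1,H]^m$, while $\mathcal V_0$ also allows worthless items.

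**Mechanisms, menus, and revenue.** A lottery is a vector $x\ge0$ with $\sum_jx_j\le1$. A mechanism assigns a lottery $x(v)$ and a payment $p(v)\ge0$ to each valuation. It is *truthful* if
$$v\cdot x(v)-p(v)\ge\max\{0,\ v\cdot x(v')-p(v')\}\quad\text{for all }v,v'.$$
Its payments then lie in $[0,H]$.

A menu $M$ is a finite set of entries $(x,p)$, together with $(0,0)$. The buyer takes an entry maximizing $v\cdot x-p$ and pays its price $p_M(v)$. As in [13], ties favor the higher price.

We write $\mathrm{Rev}(M,D)$ for the expected payment. Its supremum over truthful mechanisms is $\mathrm{Rev}(D)$, and its supremum over menus with at most $C$ entries is $\mathrm{Rev}_C(D)$.

We use three standard facts, proved in Appendix A. The second is a form of Myerson's argument [17]. The third is the discounting technique attributed to Nisan [10, 13].

**Lemma 2.1.** *For any $D$ on $\mathcal V_0$, some common price for all items earns at least $\max\{1,\ \mathbb E\|v\|_\infty/(1+\ln H)\}$. In particular, it earns at least $\mathrm{Rev}(D)/(1+\ln H)$.*

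**Lemma 2.2.** *Fix $u\in[0,1]^m$. Let $\theta\ge0$ be a finitely supported random variable with $t\Pr[\theta\ge t]\le R$ for all $t$. Every truthful mechanism earns at most $b+R$ in expectation from the buyer $v=b\mathbf 1+\theta u$.*

**Lemma 2.3.** *Fix $v$, $\beta\in(0,1)$ and $\Delta\ge0$. Consider a possibly infinite set of entries containing $(0,0)$, in which some best entry for $v$ has price $p^*$. Map each entry $(x,p)$ to an entry $(x',p')$, fixing $(0,0)$, so that the image is a finite menu $M'$. Suppose that $p'\ge(1-\beta)p-\Delta$ for every entry, and that the numbers*
$$(v\cdot x'-p')-\big(v\cdot x-(1-\beta)p\big)$$
*all lie in one interval of length $\Delta$. Then $p_{M'}(v)\ge(1-\beta)p^*-\Delta/\beta$.*

### 2.1 Learning in polynomial time

**The bi-criteria problem.** An *$\alpha$-bi-criteria algorithm* receives $C$ and a list of valuations with empirical distribution $\widehat D$. It runs in time polynomial in $C$, $H$ and the input length. With probability at least $2/3$, it returns a menu $M$ with $\mathrm{poly}(C,m,H)$ entries such that
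$$\mathrm{Rev}(M,\widehat D)\ge\mathrm{Rev}_C(\widehat D)/\alpha.$$
The size bound may not depend on the length of the list. Otherwise, linear programming would solve the problem with one entry per valuation [9].

**Arbitrary representations.** An *efficient $\alpha$-learner* receives $C$ and samples from $D$, and runs in time $\mathrm{poly}(C,m,H)$. With probability at least $2/3$, it returns a truthful mechanism earning at least $\mathrm{Rev}_C(D)/\alpha$. Any representation is allowed, provided that payments can be evaluated in polynomial time.

For $e\in\mathbb Z_q$, let $|e|$ denote its distance to the nearest multiple of $q$.

**Assumption 1 (Noisy linear equations).** *There are efficiently computable primes $q=q(\kappa)\le\mathrm{poly}(\kappa)$, and distributions $\chi$ on $\mathbb Z_q$ with $\Pr_{e\sim\chi}[|e|\le q/8]\ge2/3$, for which the following holds. No randomized algorithm running in time $2^{O(\sqrt\kappa\log\kappa)}$ distinguishes these two sources of independent samples with advantage at least $1/4$ for all large $\kappa$:*

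- *Planted: pairs $(a,\langle a,s\rangle+e)$, with $a\in\mathbb Z_q^\kappa$ uniform, $e\sim\chi$, and one uniform secret $s\in\mathbb Z_q^\kappa$.*
- *Null: uniform pairs $(a,y)\in\mathbb Z_q^\kappa\times\mathbb Z_q$.*

The case $q=2$ is learning parity with noise. The best known running time for constant noise is $2^{O(\kappa/\log\kappa)}$ [7], and hardness $2^{\omega(\sqrt\kappa)}$ has been used to build public-key encryption [20]. Larger $q$ gives learning with errors [18]. Hardness of either problem suffices for us.

**Challenges.** A hard classification problem does not by itself yield a hard pricing problem. A wealthy buyer can always take an entry meant for a poorer one. The seller can charge nearly her full value only if all cheaper entries are nearly useless to her, so we need a classifier whose margin is close to the largest possible. We must also bound the revenue of menus much larger than the benchmark, which may use entirely different lotteries.

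## 3 Hardness of the bi-criteria problem

Let $\rho_0(H)=1+\ln H$, and let $\rho_1(H)$ be the unique $\rho>1$ with $(\rho-1)e^\rho=H-1$. Substitution shows that $\rho_1(H)\ge\ln H-\ln\ln H$ for $H\ge e$.

Our reduction uses rational constants $R>0$ and $\eta\in(0,1)$ and an integer constant $\ell$, all chosen in Appendix B.3. Let $g$ be an odd constant with $\ell e^{-g/18}\le\eta$, and let $r=\ell g$.

**Scales.** Identify $w\in\{0,1\}^\ell$ with an integer in $\{1,\dots,2^\ell\}$, and set
$$\theta_w=\min\{H-b,\ R2^\ell/w\},\qquad \mu=b+\mathbb E\,\theta_w,\tag{1}$$
where $w$ is uniform. Then $t\Pr[\theta_w\ge t]\le R$ for every $t$.

**Items.** Let $d=\lceil\sqrt{\kappa+1}\rceil$. Let $\mathbb F$ be the smallest field containing $\mathbb Z_q$ with $|\mathbb F|\ge2d/\eta$, and fix distinct $\omega_1,\dots,\omega_d\in\mathbb F$.

View a vector $a\in\mathbb Z_q^{d^2}$ as a $d\times d$ array. Let $\widetilde a(z)$ be the vector of $d$ polynomials of degree less than $d$ such that $\widetilde a(\omega_i)$ is the $i$th row of this array.

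The items are the triples $(z,\sigma,\tau)\in\mathbb F\times\mathbb F^d\times\mathbb F^r$. A tuple $A=(A_1,\dots,A_r)$ of vectors in $\mathbb Z_q^{d^2}$ *likes* the item $(z,\sigma,\tau)$ if
$$\tau_h=\langle\widetilde A_h(z),\sigma\rangle\quad\text{for all }h\in[r].\tag{2}$$
Set $C=|\mathbb F|^{r(2d-1)}$, and add $C$ further items that nobody likes. Let $u^A\in\{0,1\}^m$ indicate the items that $A$ likes. Since $|\mathbb F|\le\mathrm{poly}(\kappa)$ and $r$ is constant,
$$C\le m\le2^{O(\sqrt\kappa\log\kappa)}.\tag{3}$$

> **Algorithm 1: Generating one buyer**
>
> **Given:** $r$ fresh samples $(a_h,y_h)$ from the unknown source.
>
> 1. Draw $w\in\{0,1\}^\ell$ uniformly.
> 2. For $h\in[r]$, set $A_h=\big(-a_h,\ y_h+\lfloor q/2\rfloor w_{\lceil h/g\rceil},\ 0,\dots,0\big)\in\mathbb Z_q^{d^2}$.
> 3. Output $v=b\mathbf 1+\theta_wu^A$.

Step 2 is the standard encryption of the bits of $w$ by noisy equations, with each bit repeated $g$ times. Algorithm 1 takes $\mathrm{poly}(m)$ time and does not use the secret. Let $D_s$ be its output distribution for the planted source with secret $s$, and $D_{\rm null}$ its output distribution for the null source.

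**Lemma 3.1.** *For every $s$, some menu $M_s$ with at most $C$ entries has $\mathrm{Rev}(M_s,D_s)\ge(1-\eta)^2\mu$.*

**Lemma 3.2.** *We have $\mathrm{Rev}(D_{\rm null})\le b+R$.*

These lemmas lead to our main theorem. All three are proved in Appendix B.

**Theorem 3.1.** *Suppose Assumption 1 holds. Fix $b\in\{0,1\}$, a rational $H>1$, and $1\le\alpha<\rho_b(H)$. For valuations in $\mathcal V_b$, there is no $\alpha$-bi-criteria algorithm and no efficient $\alpha$-learner, even when $C\le m$.*

By Lemma 2.1, the best common price on the sample is a $(1+\ln H)$-bi-criteria algorithm. The optimal ratio is therefore exactly $1+\ln H$ on $\mathcal V_0$. On $\mathcal V_1$, it lies between $\ln H-\ln\ln H$ and $1+\ln H$ for $H\ge e$.

*Proof outline.* We choose the scales so that $\mu/(b+R)$ approaches $\rho_b(H)$. We then generate a sample so large that no menu of the permitted size can overfit it. Under the null source, all such menus earn at most about $b+R$ on the sample. Under the planted source, the algorithm must earn noticeably more.

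## 4 Learning under monotone valuations

We now assume $1\le v_1\le\dots\le v_m\le H$ and compete with $\mathrm{Rev}(D)$ itself. The *sample complexity* is the least number of samples from which some learner, for every such $D$, outputs a truthful mechanism earning $(1-\epsilon)\mathrm{Rev}(D)$ with probability at least $2/3$. The *menu-size complexity* is the least $K$ such that $\mathrm{Rev}_K(D)\ge(1-\epsilon)\mathrm{Rev}(D)$ for every such $D$.

Algorithm 2 follows the optimize-then-round approach of [13], including its use of tail probabilities. We round on an additive grid and bound the total error through Lemma 2.1.

> **Algorithm 2: Learning a menu for monotone valuations**
>
> **Given:** a sample and an accuracy $\epsilon$. Set $\beta=\epsilon/8$ and $k=\lceil128(1+\ln H)/\epsilon^2\rceil$.
>
> 1. Compute an optimal menu for the sample by linear programming [9].
> 2. In each entry $(x,p)$, round every tail sum $\sum_{i\ge j}x_i$ up to a multiple of $1/k$. Replace $p$ by $\lfloor k(1-\beta)p\rfloor/k$.
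> 3. Keep the cheapest copy of each lottery.

The following theorem is proved in Appendix C.

**Theorem 4.1.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $H\ge2$, $\epsilon\le\epsilon_0$ and $m\ge(\ln H/\epsilon^2)^2$. The sample complexity and the menu-size complexity of monotone valuations are both*
$$m^{\Theta(\ln H/\epsilon^2)}.$$
*Algorithm 2 attains both upper bounds, for all $m\ge2$ and $\epsilon\in(0,1)$, in time polynomial in the size of its sample.*

*Proof outline.* For the lower bound, we assign each staircase valuation an independent scale from an equal-revenue distribution. By Lemma 2.2, a learner earns at most $3/2$ on average from staircases it has not seen. A menu that mixes only the worst and best items already earns $3/2$. A seller who knows the scales can add a slightly discounted upgrade for each staircase, designed so that no other buyer wants it.

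## 5 Conclusion and Discussion

Under Assumption 1, polynomially larger menus give essentially no worst-case advantage over a single price, which resolves the bi-criteria problem of [13]. For monotone valuations, we determined the exponent of the sample complexity up to a constant factor. On $\mathcal V_1$, an additive gap of at most $1+\ln\ln H$ in the optimal ratio remains.

**The computational assumption.** Theorem 3.1 needs some assumption. If P $=$ NP, we could find the best assignment of samples to $C$ entries and then solve a linear program. For learners with arbitrary representations, there are known obstacles to basing hardness on P $\ne$ NP [3]. We do not know whether the version with explicit menus is NP-hard.

## A Omitted Details from Section 2

### A.1 Proof of Lemma 2.1

The best common price earns $S=\max_tt\Pr[\|v\|_\infty\ge t]\ge1$. Hence
$$\mathrm{Rev}(D)\le\mathbb E\|v\|_\infty\le1+\int_1^H\frac St\,dt\le S(1+\ln H).\qquad\square$$

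### A.2 Proof of Lemma 2.2

Let $t_1<t_2<\cdots$ be the support of $\theta$. Let $x_i$, $p_i$ and $U_i$ be the buyer's lottery, payment and utility when $\theta=t_i$. Put $a_i=u\cdot x_i\in[0,1]$ and $a_0=0$.

Truthfulness gives $U_1\ge0$ and, for $i\ge2$,
$$(t_i-t_{i-1})a_{i-1}\le U_i-U_{i-1}\le(t_i-t_{i-1})a_i.$$
Thus $a_i$ is non-decreasing. Summing the left inequalities gives
$$p_i\le b+t_ia_i-U_i\le b+\sum_{j\le i}t_j(a_j-a_{j-1}).$$
The expected payment is therefore at most $b+\sum_jt_j\Pr[\theta\ge t_j](a_j-a_{j-1})\le b+R$. $\square$

### A.3 Proof of Lemma 2.3

Let $(x^*,p^*)$ be the given best entry. Suppose the buyer's choice in $M'$ is the image of $(x,p)$. She weakly prefers it to the image of $(x^*,p^*)$, so
$$(v\cdot x-p)+\beta p\ge(v\cdot x^*-p^*)+\beta p^*-\Delta.$$
Since $v\cdot x^*-p^*\ge v\cdot x-p$, we get $p\ge p^*-\Delta/\beta$. Therefore
$$p'\ge(1-\beta)(p^*-\Delta/\beta)-\Delta=(1-\beta)p^*-\Delta/\beta.\qquad\square$$

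### A.4 Finite families of menus

Let $\mathcal F$ be a finite family of truthful mechanisms. By Hoeffding's inequality and a union bound, a sample of size
$$n\ge H^2\eta^{-2}(\ln|\mathcal F|+3)\tag{4}$$
estimates all their revenues to within $\eta$, with probability at least $0.99$. The next lemma lets us apply this to menus of unbounded numerical precision.

**Lemma A.1.** *For $K\ge1$ and $\eta\in(0,1)$, there is a family $\mathcal F_{K,\eta}$ of menus with $\ln|\mathcal F_{K,\eta}|=O(Km\ln(2mH/\eta))$ and the following property. For every menu $M$ with at most $K$ entries, some $M'\in\mathcal F_{K,\eta}$ has $p_{M'}(v)\ge p_M(v)-\eta$ for all $v\in[0,H]^m$.*

*Proof.* Discard entries priced above $H$, which are never chosen. Set $\beta=\eta/(2H)$ and $\Delta=\beta\eta/2$. Round each coordinate of $x$ down to a multiple of $\Delta/(2mH)$, and round $(1-\beta)p$ down to a multiple of $\Delta/2$. The numbers in Lemma 2.3 lie in $[-\Delta/2,\Delta/2]$, so each payment falls by at most $\beta H+\Delta/\beta=\eta$. Counting the rounded menus gives the size bound. $\square$

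## B Omitted Details from Section 3

### B.1 Proof of Lemma 3.1

**Step 1: Decryption.** Extend $s$ to $(s,1,0,\dots,0)\in\mathbb Z_q^{d^2}$, which we still call $s$. If $e_h$ is the noise in the $h$th sample, then
$$\langle A_h,s\rangle=e_h+\lfloor q/2\rfloor w_{\lceil h/g\rceil}.$$

Define $\mathrm{Dec}:\mathbb F^r\to\{0,1\}^\ell$ as follows. Read a coordinate $y$ as $0$ if $y\in\mathbb Z_q$ and $|y|<q/4$, and as $1$ otherwise. Then take the majority in each group of $g$ coordinates.

If $|e_h|\le q/8$, then $\langle A_h,s\rangle$ is read correctly. For $q\le3$ this holds because $e_h=0$. For $q\ge5$ it holds because $(q-1)/2-q/8\ge q/4$.

Let $\mathcal G$ be the event that every group has a majority of indices with $|e_h|\le q/8$. This event is independent of $w$, and Hoeffding's inequality gives $\Pr[\mathcal G]\ge1-\ell e^{-g/18}\ge1-\eta$. On $\mathcal G$,
$$\mathrm{Dec}\big(\langle A_1,s\rangle,\dots,\langle A_r,s\rangle\big)=w.\tag{5}$$

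**Step 2: The menu.** There are exactly $C$ tuples $Q=(Q_1,\dots,Q_r)$ of polynomials over $\mathbb F$ of degree at most $2d-2$. The menu $M_s$ has one entry for each. Its lottery draws $z\in\mathbb F$ uniformly and delivers the item $(z,\widetilde s(z),Q(z))$. Its price is
$$b+(1-\eta)\,\theta_{w(Q)},\qquad\text{where }w(Q)=\mathrm{Dec}\Big(\sum_{i=1}^dQ(\omega_i)\Big).$$

**Step 3: The buyer's choice.** Fix a buyer generated from $(w,A)$ for whom $\mathcal G$ holds. Define
$$P_h(z)=\langle\widetilde A_h(z),\widetilde s(z)\rangle.$$
Each $P_h$ has degree at most $2d-2$, and $\sum_iP_h(\omega_i)=\langle A_h,s\rangle$. So $P=(P_1,\dots,P_r)$ indexes an entry, and $w(P)=w$ by (5).

By (2), the buyer likes $(z,\widetilde s(z),Q(z))$ exactly when $Q(z)=P(z)$. Entry $P$ therefore has value $b+\theta_w$ and gives utility $\eta\theta_w>0$.

If $Q\ne P$, then $Q(z)=P(z)$ for at most $2d-2<\eta|\mathbb F|$ points $z$. Entry $Q$ then has value below $b+\eta\theta_w$ and price at least $b$, so its utility is below $\eta\theta_w$.

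The buyer thus chooses $P$ and pays at least $(1-\eta)(b+\theta_w)$. Payments are nonnegative and $\mathcal G$ is independent of $w$, so the expected payment is at least $(1-\eta)^2\mu$. $\square$

### B.2 Proof of Lemma 3.2

Under the null source, the $y_h$ are uniform and independent of everything else. Hence $A$ is independent of $w$. Condition on $A$ and apply Lemma 2.2 with $u=u^A$. $\square$

### B.3 Proof of Theorem 3.1

**Step 1: Choosing the constants.** For $0<R\le H-b$, the mean in (1) is a Riemann sum. As $\ell\to\infty$,
$$\frac{\mu}{b+R}\ \longrightarrow\ \frac{b+\int_0^1\min\{H-b,R/t\}\,dt}{b+R}=1+\frac{R}{b+R}\ln\frac{H-b}{R}.$$

For $b=0$, take $R=1$. The limit is $\rho_0(H)$, and every $\theta_w\ge1$. For $b=1$, the limit equals $\rho_1(H)$ at $R=\rho_1(H)-1$, and we take a rational $R$ sufficiently close to this value. Every $A$ likes some item, so in both cases Algorithm 1 outputs valuations in $\mathcal V_b$.

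Since $\alpha<\rho_b(H)$, we can fix $R$ and $\ell$ with $\mu>\alpha(b+R)$. We then fix $\eta$ small enough that
$$\frac{(1-\eta)^2\mu-\eta}{\alpha}>b+R+2\eta.\tag{6}$$
None of these constants depends on $\kappa$.

**Step 2: Bi-criteria algorithms.** Suppose an $\alpha$-bi-criteria algorithm exists, with size bound $K=\mathrm{poly}(C,m,H)$. Choose $n=\mathrm{poly}(m)$ satisfying (4) for $\mathcal F_{K,\eta}$.

Our distinguisher generates $n$ buyers using Algorithm 1 and runs the bi-criteria algorithm on them. It accepts if the output is a menu with at most $K$ entries whose revenue on the sample exceeds $b+R+2\eta$. By (3), this takes time $2^{O(\sqrt\kappa\log\kappa)}$.

Under the null source, Lemma 3.2 and (4) show that with probability at least $0.99$, every menu in $\mathcal F_{K,\eta}$ earns at most $b+R+\eta$ on the sample. By Lemma A.1, every menu with at most $K$ entries then earns at most $b+R+2\eta$. The distinguisher accepts with probability at most $0.01$.

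Under the planted source, condition on $s$. By Lemma 3.1 and (4), with probability at least $0.99$ the menu $M_s$ earns at least $(1-\eta)^2\mu-\eta$ on the sample. By (6), the distinguisher then accepts whenever the algorithm succeeds. It thus accepts with probability at least $0.66$, contradicting Assumption 1.

**Step 3: Learners.** Suppose an efficient $\alpha$-learner exists. Run it on buyers from Algorithm 1, and evaluate its output on $\lceil3H^2/\eta^2\rceil$ fresh buyers. Accept if the evaluations finish within their time bound and the average payment exceeds $b+R+\eta$.

Under the null source, the output is truthful with probability at least $2/3$, and it then earns at most $b+R$. By (4), we accept with probability at most $1/3+0.01$.

Under the planted source, Lemma 3.1 and (6) show that with probability at least $2/3$ the output is truthful and earns more than $b+R+2\eta$. We therefore accept with probability at least $0.66$. The advantage exceeds $1/4$, again contradicting Assumption 1. $\square$

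## C Proof of Theorem 4.1

### C.1 Upper bounds

Let $\mathcal F$ be the family of menus whose probabilities and prices are multiples of $1/k$, with prices at most $H$ and at most one entry per lottery. There are at most $(m+1)^k$ such lotteries, so
$$\ln|\mathcal F|\le(m+1)^k\ln(kH+2).$$

Steps 2 and 3 of Algorithm 2 map the entries of any truthful mechanism $M$ to a menu $M'\in\mathcal F$. Step 3 does not change any buyer's choice. With $v_0=0$, we have
$$v\cdot x=\sum_j(v_j-v_{j-1})\sum_{i\ge j}x_i.$$
By monotonicity, the rounding raises $v\cdot x$ by an amount in $[0,v_m/k]$. It lowers $(1-\beta)p$ by an amount in $[0,1/k]$. Since $v_m\ge1$, Lemma 2.3 applies with $\Delta=2v_m/k$.

Together with Lemma 2.1, this gives, for every monotone $D$,
$$\mathrm{Rev}(M',D)\ge(1-\beta)\mathrm{Rev}(M,D)-\frac{2(1+\ln H)}{k\beta}\mathrm{Rev}(D)\ge\mathrm{Rev}(M,D)-\frac\epsilon4\mathrm{Rev}(D).\tag{7}$$
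As $\mathcal F$ is finite, it contains a menu earning at least $(1-\epsilon/4)\mathrm{Rev}(D)$. This proves the upper bound on menu size.

Now take $n=m^{O(\ln H/\epsilon^2)}$ samples, so that (4) holds for $\mathcal F$ with $\eta=\epsilon/4$. With probability at least $0.99$, all revenues in $\mathcal F$ are estimated to within $\epsilon/4$. In that case,
$$\mathrm{Rev}(\widehat D)\ge(1-\epsilon/4)\mathrm{Rev}(D)-\epsilon/4.$$
Applying (7) to $\widehat D$ shows that the output of Algorithm 2 earns, under $D$, at least
$$(1-\epsilon/4)\mathrm{Rev}(\widehat D)-\epsilon/4\ \ge\ (1-\epsilon/2)\mathrm{Rev}(D)-\epsilon/2\ \ge\ (1-\epsilon)\mathrm{Rev}(D).$$
The last inequality uses $\mathrm{Rev}(D)\ge1$. $\square$

### C.2 Lower bounds

Throughout this subsection, set
$$J=4\Big\lfloor\frac{\ln H}{128\epsilon}\Big\rfloor,\qquad\delta=\frac{\ln H}{J},\qquad k=\Big\lfloor\frac{J^2}{32\ln H}\Big\rfloor.$$
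If $\epsilon_0$ is small enough, then for all $H\ge2$,
$$32\epsilon\le\delta\le64\epsilon\le1,\qquad\frac\delta J\le\frac1{32k},\qquad2^{-18}\frac{\ln H}{\epsilon^2}\le k\le2^{-15}\frac{\ln H}{\epsilon^2}.\tag{8}$$

**Lemma C.1 (Staircases).** *There are a set $\mathcal C$ of size $N\ge m^{k/4}$, non-decreasing vectors $u^c\in[0,1]^m$, lotteries $x^c$ of total mass one, and a number $\lambda\in[0,1]$ such that for all distinct $c,c'\in\mathcal C$,*
$$u^c_1=0,\qquad u^c_m=1,\qquad u^c\cdot x^c=\lambda,\qquad u^{c'}\cdot x^c\le\lambda-\frac1{8k}.$$

*Proof.* Let $B=\lfloor(m-2)/(2k)\rfloor$. By (8) and the assumption on $m$, we have $B\ge4\sqrt m$.

At most $2^kB^{k/2}$ words of $[B]^k$ lie within Hamming distance $k/2$ of a given word. A greedy choice therefore gives a code $\mathcal C\subseteq[B]^k$ with distance at least $k/2$ and size at least $(\sqrt B/2)^k\ge m^{k/4}$.

Starting at item $2$, form $2k$ consecutive blocks of $B$ items. A word $c$ marks position $c_i$ in block $2i-1$ and position $B+1-c_i$ in block $2i$. Let $x^c$ be uniform on these $2k$ marks, and let $u^c_j$ be the fraction of them at or before item $j$. Then $u^c\cdot x^c=(2k+1)/(4k)=:\lambda$.

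At the mark of $c$ in block $i$, the vector $u^{c'}$ equals $(i-1)/(2k)$ if this mark strictly precedes the mark of $c'$ in that block. Otherwise it equals $i/(2k)$. Each coordinate in which $c$ and $c'$ differ produces exactly one block of the first kind. Hence $u^{c'}\cdot x^c\le\lambda-(k/2)/(4k^2)$. $\square$

**The random instance.** For $j=0,\dots,J$, let $\theta_j=e^{j\delta}/2$. Independently for each $c\in\mathcal C$, draw a level $j(c)\in\{0,\dots,J\}$ with $\Pr[j(c)\ge j]=e^{-j\delta}$. Let $D$ be uniform over the valuations
$$v^c=\mathbf 1+\theta_{j(c)}u^c,\qquad c\in\mathcal C.$$
These are monotone and lie in $[1,H]^m$, because $\theta_J=H/2\le H-1$. The scale $\theta_{j(c)}$ satisfies the hypothesis of Lemma 2.2 with $R=1/2$.

**Lemma C.2.** *With probability at least $1-\exp(-N\epsilon^2/(2H^2))$ over the levels, $\mathrm{Rev}(D)\ge\frac32+\frac72\epsilon$.*

*Proof.* We build a menu with two kinds of entries.

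**Step 1: Base entries.** For $j=0,\dots,J$, base entry $j$ gives item $m$ with probability $j/J$ and item $1$ otherwise. Its price is
$$p_j=1+\frac1J\sum_{i=1}^j\theta_i.$$
A buyer with scale $\theta$ gets utility $U_j(\theta)=\frac1J\sum_{i=1}^j(\theta-\theta_i)$ from it. For a buyer of level $j$, entry $j$ is therefore a best base entry, and its utility is nonnegative.

**Step 2: Upgrades.** Call a level $j$ *central* if $a:=(j+1)/J\in[1/4,3/4]$. For each $c$ whose level $j$ is central, add an entry with price $p_j+\theta_j/J$. Its lottery puts weight $1/4$ on $x^c$, weight $a-\lambda/4$ on item $m$, and the remaining weight on item $1$. All three weights are nonnegative. Buyer $c$ gets utility exactly $U_j(\theta_j)$ from this upgrade.

Consider another buyer $c'$, with scale $\theta$. By Lemma C.1, her utility from the upgrade of $c$ is at most
$$U_j(\theta)+\frac{\theta-\theta_j}{J}-\frac{\theta}{32k}\ =\ U_{j+1}(\theta)+\frac{\theta_{j+1}-\theta_j}{J}-\frac{\theta}{32k}.$$
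If $\theta\le\theta_j$, the left side is at most $U_j(\theta)$. Otherwise $\theta\ge\theta_{j+1}$, so $\theta_{j+1}-\theta_j\le\delta\theta$, and by (8) the right side is at most $U_{j+1}(\theta)$. Thus no buyer strictly prefers another buyer's upgrade to her own best base entry.

**Step 3: Revenue.** By the tie-breaking rule, buyer $c$ pays at least
$$Y_c=p_{j(c)}+\frac{\theta_{j(c)}}J\,\mathbb 1[j(c)\text{ is central}].$$
The variables $Y_c$ are independent and lie in $[0,H]$. We have
$$\mathbb E\,p_{j(c)}=1+\frac1J\sum_{i=1}^J\theta_ie^{-i\delta}=\frac32.$$
At least $J/2$ levels are central, and each satisfies $\theta_j\Pr[j(c)=j]=(1-e^{-\delta})/2$. By (8),
$$\mathbb E\,Y_c\ge\frac32+\frac{1-e^{-\delta}}4\ge\frac32+\frac\delta8\ge\frac32+4\epsilon.$$
Hoeffding's inequality with deviation $\epsilon/2$ completes the proof. $\square$

**Sample complexity.** By (8), we may take $\epsilon_0$ small enough that $m^{k/8}\ge100H^2/\epsilon^2$. Consider a learner that uses $n\le m^{k/8}$ samples. Then $nH/N\le\epsilon/2$.

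Condition on the sampled words, their levels, and the learner's randomness. This fixes the output, and the learner has failed unless it is a truthful mechanism. The levels of the unsampled words are still independent and have their original distribution. By Lemma 2.2, each unsampled word pays at most $3/2$ in expectation. The sampled words contribute at most $\epsilon/2$ to the revenue.

By Hoeffding's inequality, the learner earns at most $3/2+\epsilon$, except with probability $\exp(-N\epsilon^2/(2H^2))\le e^{-50}$. On the other hand,
$$(1-\epsilon)\Big(\frac32+\frac72\epsilon\Big)>\frac32+\epsilon.$$
With Lemma C.2, the learner fails with probability at least $1-2e^{-50}$. It therefore fails with at least this probability for some fixed choice of levels. The sample complexity exceeds $m^{k/8}=m^{\Omega(\ln H/\epsilon^2)}$.

**Menu size.** Suppose that $\mathrm{Rev}_K(D)\ge(1-\epsilon)\mathrm{Rev}(D)$ for every monotone $D$. Consider the learner that maximizes empirical revenue over $\mathcal F_{K,\epsilon/2}$. By Lemma A.1, by (4) with $\eta=\epsilon/4$, and because $\mathrm{Rev}(D)\ge1$, it earns $(1-2\epsilon)\mathrm{Rev}(D)$ with probability at least $0.99$ from
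$$O\big(H^2\epsilon^{-2}Km\ln(mH/\epsilon)\big)$$
samples. After decreasing $\epsilon_0$ if necessary, the sample lower bound at accuracy $2\epsilon$ gives $K\ge m^{\Omega(\ln H/\epsilon^2)}$. $\square$
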